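\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\oM}{\overline{M}}
\newcommand{\pd}{\partial^{\mathbf{j}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ricc}{Ricc}

\begin{document}

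\begin{center}
{\Large \textbf{A Log-Normal Approximation for Ensemble Kalman-Bucy Normalization Constants, Uniform in Time and in the Data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the log-normalization constant computed by the vanilla or the deterministic ensemble Kalman-Bucy filter, for linear-Gaussian models with non-degenerate noises. Crisan, Del Moral, Jasra and Ruzayqat bounded its $\LL_n$-error by a multiple of $\sqrt{t/N}+t/N$, with $t$ the horizon and $N$ the ensemble size. They assumed a contractive signal and an isotropic sensor, and averaged over data drawn from the model. We allow any drift and sensor matrices and fix any continuous observation path. For $N$ above a threshold that depends on neither $t$ nor the path, we compute the bias up to a remainder of second order in $1/N$. If the initial covariance is invertible and the sensor matrix is non-zero, we prove that the centred estimate, divided by an explicit scale, is within $\sC/\sqrt N$ of a standard Gaussian in each Wasserstein distance. The constant $\sC$ is the same for all horizons and all paths, and the rate is optimal. It follows that both terms of the earlier bound are attained, with explicit constants. Lastly, for a smooth, detectable and identifiable family with a stable true signal and invertible Fisher information, we show that the maximizer of the estimate is asymptotically efficient when $N/\sqrt t\to\infty$. This can fail when $N$ is proportional to $\sqrt t$.
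\end{abstract}

\section{Introduction}

The normalization constant of a filtering model is the likelihood of the observed path, so it is needed whenever models are compared or parameters are fitted. When the state is large it is often approximated with an ensemble Kalman filter \cite{evensen}, and the approximation is passed to an optimizer \cite{CSW} or to a Markov chain Monte Carlo method \cite{emcmc}. In both cases there is a single data record, and almost all of the models that are evaluated did not generate it. The relevant object is then the distribution of the Monte Carlo error for a given, possibly very atypical, path.

For linear-Gaussian models in continuous time, Crisan, Del Moral, Jasra and Ruzayqat \cite{CDJR} introduced an estimate $U^N_t$ of the log-normalization constant $U_t$ based on an ensemble Kalman-Bucy filter (EnKBF) with $N$ members. For the vanilla filter, the deterministic filter of \cite{sakov} and $N$ large, they proved \cite[Proposition 3.1, Corollary 3.1]{CDJR}
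\begin{equation}\label{eq:old}
\EE\big(|U^N_t-U_t|^n\big)^{1/n}\le \sC(n)\Big(\sqrt{\frac tN}+\frac tN\Big),\qquad
\EE\big(|\EE(U^N_t\,|\,\Fa_t)-U_t|^n\big)^{1/n}\le \sC(n)\frac{t+\sqrt t}{N},
\end{equation}
where $\Fa_t$ is generated by the observations. Two hypotheses are inherited from \cite{DT}: the drift matrix $A$ has a negative definite symmetric part, and the information matrix $S$ of the sensor is a positive multiple of the identity. The proofs also use that the innovation is a martingale, so the data must come from the model.

We analyze the same estimate and the same two filters. Our contributions are:
\begin{enumerate}
\item An exact decomposition of the error, for any drift matrix, sensor matrix and continuous observation path. The data enter only through the adjoint variable of the Kalman-Bucy smoother.
\item In the same generality and for $N$ large, an explicit formula for the bias with a remainder of order $N^{-2}$, and a bound on the fluctuations that has no term in $t/N$.
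\item For an invertible initial covariance and a non-zero sensor, a Gaussian approximation of the standardized error at the optimal rate $N^{-1/2}$, uniformly over all horizons and all paths.
\item For data from the model, the bounds \eqref{eq:old} without the two hypotheses above and, under the conditions of 3., the exact constants in front of $\sqrt{t/N}$ and $t/N$.
\item For a regular parametric family with a stable true signal, the limit law of the maximizer of $U_t^N$ when $\sqrt t/N$ has a finite limit.
\end{enumerate}
The main result is Theorem \ref{theo:main}, which contains 2.\ and 3. Our constants depend on the model, and we do not track their growth with the dimension. Time discretization and the transport filter of \cite{CDJR} are not considered.

The closest result to 3.\ that we know is the log-normal limit theorem of \cite{BDD}. It concerns particle filters, under regularity conditions, when $t/N$ converges to a positive constant. For ensemble Kalman filters, fluctuation theorems for the sample moments over a fixed horizon are in \cite{BDN,DH}. In discrete time, \cite{CSW} obtains the rate $N^{-1/2}$ for the log-likelihood and its gradient at a fixed parameter, horizon and data set, without quantifying the dependence on the last two. A multilevel version of $U_t^N$ is studied in \cite{RCJ}. Time-uniform estimates of sample moments for unstable signals can be found in \cite{BD19,BD23} and, in discrete time, in \cite{DNR,CSWa}. We are not aware of an earlier Gaussian approximation for an ensemble Kalman likelihood that is uniform in the horizon or in the data. The threshold $\sqrt t$ in 5.\ is familiar from simulated maximum likelihood with independent observations \cite{lee}. Borrowed techniques are credited where they are used.

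Section \ref{sec:model} describes the model and the filters and establishes the stability estimates. Section \ref{sec:nc} states and proves the main theorem. Section \ref{sec:par} treats parameter estimation.

\section{The Model and the Algorithms}\label{sec:model}

\subsection{The Kalman-Bucy Filter}

The signal and the observation take values in $\RR^{r_1}$ and $\RR^{r_2}$ and satisfy
\begin{equation}\label{eq:model}
dX_s=AX_s\,ds+R^{1/2}dW_s,\qquad dY_s=CX_s\,ds+dV_s,\qquad Y_0=0.
\end{equation}
Here $R$ is positive definite and $X_0\sim\Na(\hX_0,P_0)$ is independent of the standard Brownian motion $(W,V)$. An invertible observation covariance $R_2$, as in \cite{CDJR}, is reduced to this case by multiplying $Y$ and $C$ by $R_2^{-1/2}$. Set $S=C'C$ and $\Fa_t=\sigma(Y_s,\,s\le t)$. The Kalman-Bucy equations are
\[
d\hX_s=B_s\hX_s\,ds+P_sC'dY_s,\qquad \dot P_s=\ricc(P_s):=AP_s+P_sA'-P_sSP_s+R,
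\]
with $B_s=A-P_sS$. Let $\Ea_{s,r}$ solve $\partial_r\Ea_{s,r}=B_r\Ea_{s,r}$ with $\Ea_{s,s}=Id$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The pair $(A,C)$ is \emph{detectable} if $A-K_0C$ is Hurwitz for some matrix $K_0$.

\subsection{Ensemble Kalman-Bucy Filters}

Let $(\xi^i_0,\overline W{}^i,\overline V{}^i)_{1\le i\le N}$ be independent copies of $(X_0,W,V)$, independent of $Y$. Take $\kappa=1$ for the vanilla filter and $\kappa=0$ for the deterministic one, and set $k=(1+\kappa)/2$ and $\epsilon=(N-1)^{-1/2}$. The two algorithms are
\[
d\xi^i_s=A\xi^i_s\,ds+R^{1/2}d\overline W{}^i_s+p_sC'\Big[dY_s-C\big(k\xi^i_s+(1-k)m_s\big)ds-\kappa\, d\overline V{}^i_s\Big],
\]
where $m_s=N^{-1}\sum_i\xi^i_s$ and $p_s=\epsilon^2\sum_i(\xi^i_s-m_s)(\xi^i_s-m_s)'$.

Choose an $N\times(N-1)$ matrix $O$ whose columns are orthonormal and orthogonal to $(1,\dots,1)'$, and put $\zeta=\epsilon[\xi^1,\dots,\xi^N]O$. Then $p=\zeta\zeta'$. With
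\[
\sigma(p)=[R^{1/2},\,-\kappa pC'],\qquad \Sigma(p)=\sigma(p)\sigma(p)'=R+\kappa pSp,
\]
It\^o's formula gives
\begin{align}
d\zeta&=(A-kpS)\zeta\,ds+\epsilon\,\sigma(p)\,d\sW,\label{eq:zeta}\\
dp&=\ricc(p)\,ds+dM, & dM&=\epsilon\big(\sigma(p)\,d\sW\,\zeta'+\zeta\,d\sW'\sigma(p)'\big),\label{eq:p}\\
dm&=(A-pS)m\,ds+pC'dY+d\oM, & d\oM&=N^{-1/2}\sigma(p)\,d\sW^0.\label{eq:m}
\end{align}
Here $\sW$ and $\sW^0$ are independent standard Brownian motions of sizes $(r_1+r_2)\times(N-1)$ and $(r_1+r_2)\times1$. The drift of $\tr p$ is at most $2\|A\|\tr p+\tr R$, so there is no explosion.

It is convenient to treat the initial sampling as part of the dynamics. \emph{We start at time $-1$ from $\xi^i_{-1}=\hX_0$, and on $[-1,0)$ we replace $(A,C,R)$ by $(0,0,P_0)$ in all formulae.} This produces the correct law at time $0$. On $[-1,0]$ we have $\hX_s=\hX_0$ and $P_s=(1+s)P_0$, and the equations above remain valid.

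The process $\zeta$ does not involve the data. For a continuous path $y$ with $y_0=0$, we define $m$ on $[0,\infty)$ by integrating \eqref{eq:m} by parts, in the manner of Clark \cite{clark}:
\begin{equation}\label{eq:mrob}
m_s=m_0+p_sC'y_s+\int_0^s\big[(A-p_rS)m_r\,dr+d\oM_r-dp_r\,C'y_r\big].
\end{equation}
The same formula with $(\hX_0,P,0)$ in place of $(m_0,p,\oM)$ defines $\hX$. Until Section \ref{sec:well} the path $y$ is fixed, $\EE^y$ is the expectation over the ensemble, and $\|Z\|_n=\EE^y(|Z|^n)^{1/n}$.

Constants $\sC$ and $\gamma>0$ depend only on the model, and $\sC(n)$ may also depend on $n$. They may change from line to line, $\gamma$ being decreased finitely many times. For a family of random variables $Z$ and of numbers $f\ge0$, we write $Z\prec f$ if, for every $n\ge1$, there are $\sC(n)$ and $N(n)$ such that
\[
\|Z\|_n\le \sC(n)f\qquad\text{for all }N\ge N(n),
\]
uniformly in all times and in $y$. By the inequalities of H\"older and Minkowski, such bounds can be multiplied and integrated.

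The \emph{intensity} of a vector or matrix It\^o process is the norm of its drift plus the square root of the total quadratic variation rate of its entries. Thus $\int Z_1\,d\sW\,Z_2'$ has intensity $|Z_1||Z_2|$, and $\epsilon\int Z_1\,d\sW$ has intensity $|Z_1|$. We abbreviate Burkholder-Davis-Gundy by BDG.

\subsection{Stability of the Ensemble}

To cover horizons much longer than $N$, we need the ensemble to forget its past at a rate independent of $N$. We therefore study the closed-loop equation together with the linearization of \eqref{eq:zeta}. Given an It\^o process $F=(F^x,F^\eta)$, let $z=(x,\eta)\in\RR^{r_1}\times\RR^{r_1\times(N-1)}$ solve
\begin{equation}\label{eq:lin}
\begin{aligned}
dx&=(A-pS)x\,ds+dF^x,\\
d\eta&=\big[(A-kpS)\eta-k\pi S\zeta\big]ds+\epsilon\,\sigma_1\,d\sW+dF^\eta,
\end{aligned}
\end{equation}
where $\pi=\eta\zeta'+\zeta\eta'$ and $\sigma_1=[0,\,-\kappa\pi C']$.

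\begin{lem}\label{lem:stab}
Assume that $(A,C)$ is detectable. Let $s_0\ge-1$ and let $\zeta$ be any solution of \eqref{eq:zeta} on $[s_0,\infty)$ with $\zeta_{s_0}\prec1$. Then $\zeta_s\prec1$. If $z_{s_0}\prec\bar z$ and $F$ has intensity $\prec f_s$, then
\[
z_s\prec\Big(e^{-\gamma(s-s_0)}\bar z^2+\int_{s_0}^se^{-\gamma(s-r)}f_r^2\,dr\Big)^{1/2}.
\]
Moreover $\|P_s\|\le\sC$ and $\|\Ea_{s,r}\|\le\sC e^{-\gamma(r-s)}$ for $-1\le s\le r$.
\end{lem}

The starting point is the classical Lyapunov function $x'p^{-1}x$ of Kalman-Bucy theory. We regularize it, extend it to $\eta$, and multiply it by two weights that absorb the error terms.

\begin{proof}
On $[-1,0]$ we have $dz=dF$ and $\sigma$ is constant, so the claims follow from BDG. We may thus take $s_0\ge0$. In Steps 1--3 we set $F=0$ and assume $z\neq0$.

\emph{Step 1: moments.} Choose $K_0$, $H>0$ and $c_0>0$ with $H(A-K_0C)+(A-K_0C)'H<-c_0H$, and set $g=1+\tr(Hp)$. We have $K_0Cp+pC'K_0'\le\frac12pSp+2K_0K_0'$ and $\Sigma:=\Sigma(p)\le R+pSp$. Hence, for some $c_1>0$,
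\begin{equation}\label{eq:g}
\text{drift}(g)\le c_1-c_0g-\tfrac12\tr(H\Sigma),\qquad d\langle g\rangle\le4\epsilon^2g\tr(H\Sigma)\,ds.
\end{equation}
If $4(n-1)\epsilon^2\le1$, the drift of $g^n$ is at most $ng^{n-1}(c_1-c_0g)$. Localization and Fatou's lemma give $g_s\prec1$, and so $\zeta_s\prec1$.

\emph{Step 2: a quadratic form in $z$.} Choose $\mu>0$ with $R\ge4\mu\,Id$, and let $\delta\in(0,1]$ be small enough that $R_\delta:=R-\delta(A+A')-\delta^2S\ge2\mu\,Id$. The constants $c_0,\dots,c_5$ will not depend on $\delta$. Put $q=p+\delta\,Id$, $\ell=1+\tr(Sq)$, $\rho=\eta\eta'$ and
\[
w=w_1+w_2+\delta^{-2}w_3,\qquad w_1=x'q^{-1}x,\quad w_2=\tr(q^{-1}\rho),\quad w_3=\tr(q^{-1}\pi q^{-1}\pi).
\]
Write $[Z]_+=Z+Z'$. Since $2k-\kappa=1$, It\^o's formula yields
\begin{align*}
d\pi&=[(A-pS)\pi]_+\,ds+\epsilon\,[\sigma_1d\sW\zeta'+\sigma\,d\sW\eta']_+,\\
d\rho&=\big([(A-kpS)\rho-k\pi S\zeta\eta']_++\kappa\pi S\pi\big)ds+\epsilon\,[\sigma_1d\sW\eta']_+.
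\end{align*}
Regard $w$ as a function of $(q,x,\pi,\rho)$, and let $\dot w$ be its derivative along the drifts of these four processes. For $j\in\{\frac12,1\}$ set $\Da_j=\ricc(p)-[(A-jpS)q]_+$. Expanding,
\[
\Da_1=R_\delta+qSq,\qquad \Da_{1/2}=R_\delta+\tfrac\delta2(qS+Sq).
\]
For a vector $h$ we have $\delta|h'Sqh|\le\mu|h|^2+\delta^2|Sqh|^2/(4\mu)$ and $|Sqh|^2\le\|S\|\,\ell\,h'qh$. So in both cases $\Da_j\ge\mu\,Id-c_2\delta^2\ell q$. Let $\Xi=|q^{-1/2}\pi C'|^2$. As $|C\zeta|^2\le\ell$, we have $|\tr(q^{-1}\pi S\zeta\eta')|\le(\Xi\ell w_2)^{1/2}$. Therefore
\begin{align*}
\dot w_1&=-x'q^{-1}\Da_1q^{-1}x\le-\mu w_1/\|q\|,\\
\dot w_2&\le-\tr(q^{-1}\Da_kq^{-1}\rho)+2(\Xi\ell w_2)^{1/2}+\Xi\le\big(-\mu/\|q\|+(c_2+1)\delta^2\ell\big)w_2+2\delta^{-2}\Xi,\\
\dot w_3&=-2\tr(q^{-1}\Da_1q^{-1}\pi q^{-1}\pi)\le-\mu w_3/\|q\|-2\Xi.
\end{align*}
The terms in $\Xi$ cancel in $\dot w$.

It remains to bound the second order terms. For any fixed invertible $T$, the function $w$ is invariant under $(q,x,\pi,\rho)\mapsto(TqT',Tx,T\pi T',T\rho T')$. Take $T=q^{-1/2}$ at the point considered. Then
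\[
|T\zeta|^2\le r_1,\qquad |T\sigma|^2\le\delta^{-1}\tr R+\ell,\qquad |T\eta|^2\le w,\qquad |T\sigma_1|^2\le\ell w.
\]
So the transformed $q$, $\pi$ and $\rho$ have quadratic variation rates at most $\sC\epsilon^2\ell$ times $1$, $w$ and $w^2$ respectively, where $\sC$ may depend on $\delta$. The process $x$ has none. At $q=Id$, the derivatives $\partial_qw$, $\partial_q^2w$ are $\mathcal O(w)$, the derivatives $\partial_\pi w$, $\partial_q\partial_\pi w$ are $\mathcal O(w^{1/2})$, and $\partial_\pi^2w$, $\partial_\rho w$, $\partial_q\partial_\rho w$ are $\mathcal O(1)$. The other second derivatives in $(q,\pi,\rho)$ vanish. With $c_3=c_2+1$ we conclude that
\begin{equation}\label{eq:w}
\text{drift}(\log w)\le-\mu/\|q\|+c_3\delta^2\ell+\sC\epsilon^2\ell,\qquad d\langle\log w\rangle\le\sC\epsilon^2\ell\,ds.
\end{equation}

\emph{Step 3: the weights.} The function $\log\det$ is concave, $\|pq^{-1}\|\le1$ and $pq^{-1}p\ge q-2\delta\,Id$. Hence
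\begin{equation}\label{eq:det}
\text{drift}(\log\det q)\le\tr(q^{-1}\ricc(p))\le c_4/\delta-\ell,\qquad d\langle\log\det q\rangle\le\sC\epsilon^2\ell\,ds.
\end{equation}
Let $c_5$ satisfy $\|q\|\le c_5g$. Set $\beta=\mu/(c_1c_5)$ and $\alpha=(c_3+1)\delta^2$, and now fix $\delta$ so small that $\alpha c_4/\delta\le\beta c_0/2$. Define
\[
\Psi=w\,(\det q)^\alpha g^\beta .
\]
Since $\beta c_1/g\le\mu/\|q\|$, the bounds \eqref{eq:g}--\eqref{eq:det} give
\[
\text{drift}(\log\Psi)\le-\frac{\beta c_0}2-(\delta^2-\sC\epsilon^2)\ell-\frac{\beta\tr(H\Sigma)}{2g},\qquad
d\langle\log\Psi\rangle\le\sC\epsilon^2\Big(\ell+\frac{\tr(H\Sigma)}g\Big)ds.
\]
Thus, for an integer $n\ge2$ and $N\ge\sC n$, the drift of $\Psi^n$ is at most $-2n\gamma\Psi^n$ with $\gamma=\beta c_0/4$. This is also true at $z=0$. The same computation without noise, and with $\eta=0$, gives the bounds on $P$ and $\Ea$.

\emph{Step 4: the forcing.} We can write $\Psi=\langle z,\mathcal K(\zeta)z\rangle$. The operator norms of $\mathcal K$, of $\mathcal K^{-1}$ and of the derivative of $\mathcal K$ are at most $\sC g^{\sC}$, independently of $N$, because the Frobenius norm is submultiplicative and $\|q^{-1}\|\le1/\delta$. Also $|\sigma|\le\sC g$ and $|\sigma_1|\le\sC g|z|$. Let $J$ be the intensity of $F$ multiplied by a large fixed power of $g$, so that $J_s\prec f_s$. By the Kunita-Watanabe inequality, $F$ adds at most $\sC(n)(\Psi^{n-1/2}J+\Psi^{n-1}J^2)$ to the drift of $\Psi^n$. By Young's inequality the total drift is at most $-n\gamma\Psi^n+\sC(n)\Psi^{n-1}J^2$.

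For a localizing time $\tau$ put $\varphi(s)=\EE^y[(e^{\gamma(s\wedge\tau)}\Psi_{s\wedge\tau})^n]$. H\"older's inequality gives
\[
\varphi(s)\le\varphi(s_0)+\sC(n)\int_{s_0}^s\varphi(r)^{1-1/n}e^{\gamma r}f_r^2\,dr,
\]
whence $\varphi(s)^{1/n}\le\varphi(s_0)^{1/n}+\sC(n)\int_{s_0}^se^{\gamma r}f_r^2dr$. We finish with Fatou's lemma, the comparison $\sC^{-1}g^{-\sC}|z|^2\le\Psi\le\sC g^{\sC}|z|^2$ and Step 1.
\end{proof}

Our equations are not globally Lipschitz, so differentiation in a parameter needs a justification. The following is a form of the strong completeness argument of X.-M.~Li \cite{li}.

\begin{lem}\label{lem:smooth}
Let $\Theta\subset\RR^d$ be compact and convex with non-empty interior. On a compact time interval, consider an It\^o equation that is polynomial in the state. Assume that its coefficients and initial value are smooth in $\theta$ near $\Theta$, with derivatives bounded in time. Suppose that for each $\theta$ the solution $Z^\theta$ does not explode and that, for some $n>d$,
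\[
\Upsilon:=\int_\Theta\sup_s\big(|Z^\theta_s|^n+|\nabla Z^\theta_s|^n\big)d\theta<\infty\quad\text{a.s.},
\]
where $\nabla Z^\theta$ solves the formally differentiated equation. Then $Z$ has a version that is smooth on $\Theta$, and its derivatives solve the formally differentiated equations.
\end{lem}

\begin{proof}
By the theory of local stochastic flows \cite[Section 4.7]{kunita}, the conclusion holds on $\{(s,\theta):s<\tau(\theta)\}$, where the explosion time $\tau(\theta)$ is lower semi-continuous. For $s<\min_\Theta\tau$, Sobolev's inequality gives $\sup_\Theta|Z^\theta_s|^n\le\sC\Upsilon$. Hence no explosion occurs in the interval.
\end{proof}

In our applications, $\Upsilon<\infty$ follows for $N$ large from moment bounds at fixed times and BDG. Randomness that is independent of the driving noise is handled by conditioning.

\begin{cor}\label{cor:forget}
Assume that $(A,C)$ is detectable. Let $\zeta$ and $\zeta^*$ solve \eqref{eq:zeta} with the same noise after time $s_0$, with $\zeta_{s_0},\zeta^*_{s_0}\prec1$. Then $\zeta_s-\zeta^*_s\prec e^{-\gamma(s-s_0)}$ for $s\ge s_0$.
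\end{cor}

\begin{proof}
Start \eqref{eq:zeta} from $\theta\zeta_{s_0}+(1-\theta)\zeta^*_{s_0}$, for $\theta\in[0,1]$. The formal derivative in $\theta$ solves the second equation of \eqref{eq:lin} with $F=0$, so it is $\prec e^{-\gamma(s-s_0)}$. Lemma \ref{lem:smooth} allows us to integrate it over $\theta$.
\end{proof}

\subsection{Conditional Bias of the Mean}

Fix a horizon $t>0$ and let $I_s=y_s-\int_0^sC\hX_r\,dr$ be the innovation path. For $s\in[-1,t]$ define
\begin{equation}\label{eq:adj}
\lambda_s=\int_{s\vee0}^t\Ea_{s,r}'C'\,dI_r,\qquad \Lambda_s=\int_{s\vee0}^t\Ea_{s,r}'S\,\Ea_{s,r}\,dr .
\end{equation}
The first integral is a Riemann-Stieltjes integral. These are the adjoint variables of the Bryson-Frazier smoother \cite{BF}. They are non-random once $y$ is fixed, are constant on $[-1,0]$, vanish at $t$, and satisfy
\[
d\lambda=-B'\lambda\,ds-C'dI,\qquad \dot\Lambda=-B'\Lambda-\Lambda B-S.
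\]
Set $e=m-\hX$, $\Delta=p-P$ and $u=e+\Delta\lambda$. All three vanish at time $-1$, and $u_t=e_t$. For continuously differentiable $y$ we have
\begin{align}
de&=(A-pS)e\,ds+\Delta C'dI+d\oM,\label{eq:e}\\
d\Delta&=\big[(A-pS)\Delta+\Delta B'\big]ds+dM=\big[B\Delta+\Delta B'-\Delta S\Delta\big]ds+dM.\label{eq:Delta}
\end{align}
In $du$ the terms containing $dI$ cancel, which leaves
\begin{equation}\label{eq:u}
du=(A-pS)u\,ds+d\oM+dM\,\lambda=\big[Bu-\Delta Su\big]ds+d\oM+dM\,\lambda.
\end{equation}
If paths converge uniformly, then so does $\lambda$, and by \eqref{eq:mrob} so does $m$, in probability. Hence \eqref{eq:u} holds for every continuous $y$.

Put
\[
a_s^2=1+\int_{-1}^se^{-\gamma(s-r)}|\lambda_r|^2dr .
\]
Decreasing $\gamma$ increases $a_s$. After such a decrease on the right-hand side, $\int_{-1}^se^{-\gamma(s-r)}a_r^2dr\le\sC a_s^2$. By Jensen's inequality and Fubini's theorem,
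\begin{equation}\label{eq:aint}
\int_{s_0}^ta_s^{i}\,ds\le\sC\Big(t-s_0+\int_{-1}^t|\lambda_s|^{i}ds\Big),\qquad i\in\{2,4\},\quad s_0\in\{-1,0\}.
\end{equation}

\begin{prop}\label{prop:mean}
Assume that $(A,C)$ is detectable. For $s\in[-1,t]$ and $N$ sufficiently large,
\[
\Delta_s\prec\epsilon\,(1\wedge(1+s))^{1/2},\qquad u_s\prec\epsilon\,a_s,\qquad |\EE^y\Delta_s|\le\sC\epsilon^2,\qquad|\EE^yu_s|\le\sC\epsilon^2a_s .
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:stab}, $M$ and $\oM$ have intensity $\prec\epsilon$. By \eqref{eq:Delta}, each column of $r\mapsto\Delta_r\Ea_{r,s}'$ solves the first equation of \eqref{eq:lin}, forced by the corresponding column of $dM_r\,\Ea_{r,s}'$. By \eqref{eq:u}, $u$ solves it with a forcing of intensity $\prec\epsilon(1+|\lambda_r|)$. Lemma \ref{lem:stab} gives the first two bounds. The last two then follow from
\[
\EE^y\Delta_s=-\int_{-1}^s\Ea_{r,s}\,\EE^y(\Delta_rS\Delta_r)\,\Ea_{r,s}'\,dr,\qquad \EE^yu_s=-\int_{-1}^s\Ea_{r,s}\,\EE^y(\Delta_rSu_r)\,dr.\qedhere
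\]
\end{proof}

At $s=t$ the last bound reads $|\EE^ym_t-\hX_t|\le\sC a_t/N$. This is a version of \cite[Theorem 2.4]{CDJR} for a fixed path.

\section{The Normalizing Constant}\label{sec:nc}

\subsection{Estimation and Main Result}

The log-normalization constant and its estimate in \cite{CDJR} are
\[
U_t=\int_0^t\langle C\hX_s,dY_s\rangle-\frac12\int_0^t\hX_s'S\hX_s\,ds,\qquad U^N_t=\int_0^t\langle Cm_s,dY_s\rangle-\frac12\int_0^tm_s'Sm_s\,ds.
\]
It\^o's formula for $Y'Cm-\frac12Y'CpC'Y$ shows that $U^N_t$ is the value at $y=Y$ of
\begin{equation}\label{eq:Urob}
\begin{aligned}
U^N_t(y)={}&y_t'Cm_t-\tfrac12y_t'Cp_tC'y_t-\int_0^ty_s'C\Big[(A-p_sS)m_s\,ds+d\oM_s-\tfrac12dp_s\,C'y_s\Big]\\
&-\frac12\int_0^t\big[m_s'Sm_s+\tr(Sp_s)\big]ds .
\end{aligned}
\end{equation}
This makes sense for every continuous $y$ with $y_0=0$, and is continuous in probability with respect to $y$. Replacing $(m,p,\oM)$ by $(\hX,P,0)$ defines $U_t(y)$. The identification only requires $Y$ to be a continuous semimartingale with bracket $s\,Id$ that is independent of the ensemble noise. For any such data, the law of
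\[
D_t(y):=U^N_t(y)-U_t(y)
\]
is the conditional law of the error given $Y=y$.

Let $G_s=\lambda_s\lambda_s'-\Lambda_s$, $\Sigma_s=\Sigma(P_s)$ and
\[
\Omega_s(p)=p\Lambda_s\Sigma(p)+\Sigma(p)\Lambda_sp+\tr(\Lambda_s\Sigma(p))\,p+\tr(\Lambda_sp)\,\Sigma(p).
\]
Recall that $\Sigma(\cdot)=P_0$ on $[-1,0)$. The coefficients of the bias and of the variance are
\begin{align*}
b_t(y)&=-\frac12\int_{-1}^t\Big[\tr(\Lambda_s\Sigma_s)+\tr\big((\lambda_s\lambda_s'-\tfrac12\Lambda_s)\,\Omega_s(P_s)\big)\Big]ds,\\
v_t(y)&=\int_{-1}^t\Big[\lambda_s'\Sigma_s\lambda_s+\tr(G_s\Sigma_sG_sP_s)\Big]ds .
\end{align*}
Their sizes are measured by
\[
\Ba_t(y)=t+\int_{-1}^t|\lambda_s|^2ds,\qquad \Va_t(y)=t(1\wedge t)+\int_{-1}^t\big(|\lambda_s|^2+|\lambda_s|^4\big)ds.
\]
We denote by $\mathcal W_n(Z)$ the Wasserstein distance of order $n$ between the law of $Z$ and $\Na(0,1)$.

\begin{theorem}\label{theo:main}
Consider either filter, with $R>0$ and arbitrary matrices $A$, $C$ and $P_0\ge0$. For every $n\ge1$ there are $\sC(n)$ and $N(n)$, depending only on $n$ and the model, such that the following hold for all $N\ge N(n)$, all $t>0$ and all continuous $y$ with $y_0=0$.
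\begin{enumerate}
\item[(i)] We have $|b_t(y)|\le\sC\,\Ba_t(y)$ and
\[
\Big|\EE^yD_t(y)-\frac{b_t(y)}N\Big|\le\frac{\sC\,\Ba_t(y)}{N^2}.
\]
\item[(ii)] We have $v_t(y)\le\sC\,\Va_t(y)$ and $\|D_t(y)-\EE^yD_t(y)\|_n\le\sC(n)\sqrt{\Va_t(y)/N}$.
\item[(iii)] If $P_0>0$ and $C\neq0$, then $v_t(y)\ge\Va_t(y)/\sC$ and
\[
\mathcal W_n\bigg(\frac{D_t(y)-\EE^yD_t(y)}{\sqrt{v_t(y)/N}}\bigg)\le\frac{\sC(n)}{\sqrt N}.
\]
The supremum of the left-hand side over $t$ and $y$ is at least $1/(10\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{rem}
By the Cauchy-Schwarz inequality, $\Ba_t\le\sC\sqrt{(1+t)\Va_t}$. So one may centre at the explicit value $b_t(y)/N$ in (iii), at an additional cost of $\sC\sqrt{1+t}/N^{3/2}$. The resulting approximation holds uniformly in the data when $t=o(N^3)$, and keeps the rate $N^{-1/2}$ when $t\le N^2$.
\end{rem}

\subsection{Decomposition of the Error}\label{sec:dec}

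We first explain why the theorem needs no condition on $(A,C)$. If $C=0$, then $D_t$, $b_t$ and $v_t$ vanish. Otherwise let $\Pi$ be a matrix with orthonormal rows and kernel $\bigcap_{j\ge0}\ker(CA^j)$. This kernel is $A$-invariant, so $\Pi A=\widetilde A\Pi$ and $C=\widetilde C\Pi$, where $(\widetilde A,\widetilde C)$ is observable and hence detectable.

The processes $(\Pi m,\Pi\zeta)$ and $(\Pi\hX,\Pi P\Pi')$ are the ensemble and exact filters of the model $(\widetilde A,\widetilde C,\Pi R\Pi',\Pi P_0\Pi')$, which we call the \emph{observable part}. Formula \eqref{eq:Urob} takes the same value for both models. Since $C\Ea_{s,r}=\widetilde C\widetilde\Ea_{s,r}\Pi$, we have $\lambda=\Pi'\widetilde\lambda$ and $\Lambda=\Pi'\widetilde\Lambda\Pi$. So $b_t$, $v_t$, $\Ba_t$ and $\Va_t$ are also unchanged. In the proofs of this section we therefore assume that $(A,C)$ is detectable. In particular,
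\begin{equation}\label{eq:Lam}
|\Lambda_s|\le\sC(1\wedge t).
\end{equation}

\begin{prop}\label{prop:dec}
For every continuous $y$ with $y_0=0$ we have $D_t(y)=L+Q$, where
\[
L=\int_{-1}^t\Big[\lambda_s'\,d\oM_s+\tfrac12\tr(G_s\,dM_s)\Big],\qquad Q=\frac12\int_0^t\Big[\tr(\Lambda_s\Delta_sS\Delta_s)-u_s'Su_s\Big]ds.
\]
\end{prop}

\begin{proof}
Both sides are continuous in probability with respect to $y$, so we may take $y$ continuously differentiable. Undoing the integration by parts in \eqref{eq:Urob}, in which $y$ now has no bracket, we obtain
\begin{equation}\label{eq:Dsm}
D_t(y)=\int_0^t\langle Ce,dI\rangle-\frac12\int_0^t\big[e'Se+\tr(S\Delta)\big]ds.
\end{equation}
Let $\psi=\lambda'e+\frac12\lambda'\Delta\lambda$, so that $d\psi=u'd\lambda+\lambda'de+\frac12\lambda'd\Delta\,\lambda$. Insert \eqref{eq:e}, \eqref{eq:Delta} and $A-pS=B-\Delta S$. The terms containing $B$ cancel, and $2\lambda'\Delta Se+\lambda'\Delta S\Delta\lambda=u'Su-e'Se$. Thus
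\[
d\psi=-\langle Ce,dI\rangle+\tfrac12(e'Se-u'Su)\,ds+\lambda'd\oM+\tfrac12\lambda'dM\,\lambda .
\]
Similarly,
\[
d\tr(\Lambda\Delta)=-\big[\tr(S\Delta)+\tr(\Lambda\Delta S\Delta)\big]ds+\tr(\Lambda\,dM).
\]
The process $\psi-\frac12\tr(\Lambda\Delta)$ vanishes at $-1$ and at $t$. Adding the integral of its differential to \eqref{eq:Dsm} proves the claim.
\end{proof}

\subsection{Conditional Bias}

\begin{proof}[Proof of Theorem \ref{theo:main}(i)]
The bound on $b_t$ follows from \eqref{eq:Lam} and $(1+t)(1\wedge t)\le2t$. For $N$ large, all stochastic integrals below are martingales by Lemma \ref{lem:stab} and Proposition \ref{prop:mean}. In particular $\EE^yD_t=\EE^yQ$.

The rules $d\sW\,Z\,d\sW=Z'ds$ and $d\sW\,Z\,d\sW'=\tr(Z)\,Id\,ds$, and their analogues for $\sW'$, give $dM\,\Lambda\,dM=\epsilon^2\Omega_s(p)\,ds$. The martingales $M$ and $\oM$ are orthogonal. By \eqref{eq:Delta} and \eqref{eq:u}, the drift of $u'\Lambda u-\frac12\tr(\Lambda\Delta\Lambda\Delta)$ is therefore
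\[
\tr(\Lambda\Delta S\Delta)-u'Su+\Gamma_s(p)+\mathcal R_s,
\]
where
\begin{align*}
\Gamma_s(p)&=N^{-1}\tr(\Lambda\Sigma(p))+\epsilon^2\tr\big((\lambda\lambda'-\tfrac12\Lambda)\,\Omega_s(p)\big),\\
\mathcal R_s&=\tr(\Lambda\Delta\Lambda\Delta S\Delta)-2u'\Lambda\Delta Su .
\end{align*}
This process also vanishes at $-1$ and at $t$. Consequently
\begin{equation}\label{eq:EQ}
\EE^yQ=-\frac12\int_{-1}^t\EE^y\big[\Gamma_s(p_s)+\mathcal R_s\big]ds .
\end{equation}
For a polynomial $f$, Taylor's formula and Proposition \ref{prop:mean} give $|\EE^yf(p_s)-f(P_s)|\le\sC\epsilon^2$. So replacing $p_s$ by $P_s$, and $\epsilon^2$ by $1/N$, changes $\EE^y\Gamma_s(p_s)$ by at most $\sC\epsilon^4|\Lambda_s|(1+|\lambda_s|^2)$. After these replacements, the contribution of $\Gamma$ to \eqref{eq:EQ} is $b_t(y)/N$.

For $\mathcal R_s$ we need third moments. Let $T_s=\EE^y(u_s\otimes\Delta_s\otimes u_s)$. By It\^o's formula, $T$ solves a linear equation with $T_{-1}=0$, whose propagator is a tensor power of $\Ea_{r,s}$. There are two kinds of source terms.
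\begin{itemize}
\item Those coming from $\Delta Su$ and $\Delta S\Delta$ have four factors, two of which are $u$. They are bounded by $\sC\epsilon^4a_s^2$.
\item The others are expectations of one factor times the covariation rate of the other two. This rate is $\epsilon^2$ times a polynomial in $(p,\lambda)$ with bounded coefficients, whose degree in $\lambda$ is at most the number of $u$'s in the pair. Write the polynomial as its value at $p=P$ plus a remainder. The value is deterministic and multiplies $\EE^y\Delta_s$ or $\EE^yu_s$. The remainder contains a further factor $\Delta_s$. By Proposition \ref{prop:mean}, both contributions are bounded by $\sC\epsilon^4(a_s^2+|\lambda_s|^2)$.
\end{itemize}
Duhamel's formula gives $|T_s|\le\sC\epsilon^4a_s^2$. The same argument gives $|\EE^y\Delta_s^{\otimes3}|\le\sC\epsilon^4$, and so $|\EE^y\mathcal R_s|\le\sC\epsilon^4|\Lambda_s|a_s^2$. By \eqref{eq:aint} and \eqref{eq:Lam}, the errors integrate to at most $\sC\epsilon^4\Ba_t(y)$.
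\end{proof}

\subsection{$\LL_n$-Error and Gaussian Approximation}

Proposition \ref{prop:mean} only gives $Q\prec\Ba_t/N$, which for typical data is larger than $L$ once $t\gg N$. We now show that $Q$ is concentrated around its mean at a much smaller scale. We resample one block of the noise, as in Wu's measure of dependence \cite{wu}.

\begin{prop}\label{prop:Q}
We have $Q-\EE^yQ\prec\sqrt{\Va_t(y)}/N$.
\end{prop}

\begin{proof}
Fix an integer $j$ with $0\le j\le\lceil t\rceil$. Replace the increments of $(\sW,\sW^0)$ on $[j-1,j]$ by independent copies, and mark the resulting processes with a star. They agree with the original ones up to time $j-1$. For $s\ge j-1$ we claim that
\begin{equation}\label{eq:res}
\zeta_s-\zeta_s^*\prec e^{-\gamma(s-j)},\qquad \Delta_s-\Delta_s^*\prec\epsilon\,e^{-\gamma(s-j)},\qquad u_s-u^*_s\prec\epsilon\,e^{-\gamma(s-j)}a_s .
\end{equation}

The first bound follows from $\zeta_s,\zeta_s^*\prec1$ when $s\le j$, and from Corollary \ref{cor:forget} when $s>j$. Hence $M-M^*$ and $\oM-\oM{}^*$ have intensity $\prec\epsilon e^{-\gamma(s-j)}$. Indeed, on the block each martingale has intensity $\prec\epsilon$, and afterwards the noises agree and the integrands are polynomials in $\zeta$ and $\zeta^*$.

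As $\Delta-\Delta^*=p-p^*\prec e^{-\gamma(s-j)}$ and $\Delta,\Delta^*\prec\epsilon$, we also have $\Delta S\Delta-\Delta^*S\Delta^*\prec\epsilon e^{-\gamma(s-j)}$. The second form of \eqref{eq:Delta} has a deterministic, exponentially decaying propagator. Duhamel's formula and BDG then give the second bound.

For the third, note that
\[
d(u-u^*)=(A-pS)(u-u^*)\,ds-(\Delta-\Delta^*)Su^*ds+d(\oM-\oM{}^*)+d(M-M^*)\lambda.
\]
The forcing has intensity $\prec\epsilon e^{-\gamma(s-j)}(a_s+|\lambda_s|)$. We apply Lemma \ref{lem:stab} from time $j-1$ and use
\[
e^{-\gamma(s-r)}e^{-2\gamma(r-j)}\le\sC e^{-\gamma(s-j)/2}e^{-\gamma(s-r)/2},\qquad j-1\le r\le s .
\]
This proves \eqref{eq:res}, with a smaller $\gamma$.

It follows that $Q-Q^*\prec\epsilon^2h_j$, where $h_j=\int_{(j-1)\vee0}^te^{-\gamma(s-j)}a_s^2\,ds$. By the Cauchy-Schwarz inequality and \eqref{eq:aint},
\[
\sum_jh_j^2\le\sC(1\wedge t)\int_0^ta_s^4\,ds\le\sC\,\Va_t(y).
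\]
Let $\mathcal H_j$ be generated by the original noise up to time $j$. Then $Q-\EE^yQ$ is the sum of the martingale differences
\[
\EE^y(Q\,|\,\mathcal H_j)-\EE^y(Q\,|\,\mathcal H_{j-1})=\EE^y(Q-Q^*\,|\,\mathcal H_j).
\]
For $n\ge2$, the inequalities of Burkholder and Minkowski give $\|Q-\EE^yQ\|_n^2\le\sC(n)\epsilon^4\sum_jh_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(ii) and (iii)]
By \eqref{eq:Lam},
\begin{equation}\label{eq:GV}
\int_{-1}^t\big(|\lambda_s|^2+|G_s|^2\big)ds\le\sC\,\Va_t(y),
\end{equation}
which bounds $v_t$. The variable $L$ is the terminal value of a continuous martingale with quadratic variation rate
\[
\phi_s^2=N^{-1}|\sigma(p_s)'\lambda_s|^2+\epsilon^2|\sigma(p_s)'G_sp_s^{1/2}|^2 .
\]
So $L\prec\sqrt{\Va_t/N}$ by BDG. Together with Proposition \ref{prop:Q}, this proves (ii). Assume now that $P_0>0$ and $C\ne0$.

\emph{Lower bound on the variance.} On $[0,\infty)$ the function $f=\tr(P^{-1})$ satisfies $\dot f\le2\|A\|f+\tr S-f^2/\sC$, because $R>0$. It is therefore bounded, and
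\begin{equation}\label{eq:Plow}
P_s\ge\sC^{-1}(1\wedge(1+s))\,Id,\qquad\Sigma_s\ge\sC^{-1}Id .
\end{equation}
As $G$ is constant on $[-1,0]$, we get $\sC v_t\ge\int_{-1}^t(|\lambda|^2+|G|^2)ds$. If $|\lambda|^2\notin[|\Lambda|/2,\,2|\Lambda|]$, then $|G|\ge\frac12\max(|\lambda|^2,|\Lambda|)$. Otherwise $|\lambda|^4+|\Lambda|^2\le4|\Lambda||\lambda|^2$. In both cases
\[
|\lambda|^4+|\Lambda|^2\le\sC(|\lambda|^2+|G|^2).
\]
Since $B$ is bounded, so is $\Ea_{s,r}^{-1}$ for $0\le r-s\le1$. Hence, for $s\ge0$, $\tr\Lambda_s=\int_s^t|C\Ea_{s,r}|^2dr\ge(1\wedge(t-s))/\sC$. Including the interval $[-1,0]$, on which $\Lambda_s=\Lambda_0$, we find $\int_{-1}^t|\Lambda_s|^2ds\ge t(1\wedge t)/\sC$. Thus $v_t\ge\Va_t/\sC$.

\emph{The coupling.} On an extension of the probability space, $L=\int_{-1}^t\phi_s\,d\mathsf B_s$ for a scalar Brownian motion $\mathsf B$. Let $\bar\phi_s$ be obtained from $\phi_s$ by replacing $p_s$ by $P_s$ and $\epsilon^2$ by $1/N$. It is deterministic, so $\bar L=\int_{-1}^t\bar\phi_s\,d\mathsf B_s$ has law $\Na(0,v_t/N)$.

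The symmetric matrix $Z=p^{1/2}-P^{1/2}$ satisfies $p^{1/2}Z+ZP^{1/2}=\Delta$. Testing on its eigenvectors gives the standard inequality $\|Z\|\le\|P^{-1/2}\|\,\|\Delta\|$. By \eqref{eq:Plow} and Proposition \ref{prop:mean}, $p_s^{1/2}-P_s^{1/2}\prec\epsilon$. Now $\phi_s$ is the Euclidean norm of the pair $(N^{-1/2}\sigma(p)'\lambda,\ \epsilon\,\sigma(p)'Gp^{1/2})$, so the triangle inequality gives
\[
\phi_s-\bar\phi_s\prec\epsilon^2(|\lambda_s|+|G_s|).
\]
By BDG, \eqref{eq:GV} and Proposition \ref{prop:Q},
\[
D_t-\EE^yD_t-\bar L=(L-\bar L)+(Q-\EE^yQ)\prec\sqrt{\Va_t}/N .
\]
Dividing by $\sqrt{v_t/N}$ proves the upper bound in (iii).

\emph{Optimality.} Choose $h\in\RR^{r_2}$ such that $l=C'h$ satisfies $l'P_0l=2$. Take $y_s=(s/t)h$ and let $t\downarrow0$, with $N$ large and fixed. Then $\lambda$ stays bounded, $\lambda_0\to l$, $\Lambda_0\to0$ and $v_t\to4$. By Propositions \ref{prop:mean} and \ref{prop:dec}, $D_t\to l'e_0+\frac12l'\Delta_0l$ in $\LL_1$. So the standardized error converges in $\LL_1$ to
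\[
Z_N=\frac{Z_0}{\sqrt2}+\frac{\sqrt N}2\Big(\frac{\chi^2_{N-1}}{N-1}-1\Big),
\]
where $Z_0\sim\Na(0,1)$ is independent of the chi-square variable. Expanding the characteristic function gives
\[
\EE e^{iZ_N}=\exp\Big(-\frac12-\frac i{6\sqrt N}+\mathcal O(1/N)\Big).
\]
The sine is $1$-Lipschitz and has mean zero under $\Na(0,1)$. As $e^{-1/2}/6>1/10$, we get $\mathcal W_1(Z_N)\ge|\EE\sin Z_N|>1/(10\sqrt N)$ for $N$ large. Finally, $\mathcal W_n\ge\mathcal W_1$.
\end{proof}

\subsection{Observations Drawn from the Model}\label{sec:well}

From now on $\EE$ integrates over both the data and the ensemble. For a detectable pair, the identity $\dot P_s=\Ea_{0,s}\ricc(P_0)\Ea_{0,s}'$ and Lemma \ref{lem:stab} show that $P_s$ has a limit $P_\infty$ and that $B_\infty=A-P_\infty S$ is Hurwitz. Set $\Sigma_\infty=\Sigma(P_\infty)$, $\Lambda_\infty=\int_0^\infty e^{rB_\infty'}Se^{rB_\infty}dr$ and
\[
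\varsigma^2=\tr(\Lambda_\infty\Sigma_\infty)\big(1+\tr(\Lambda_\infty P_\infty)\big)+\tr(\Lambda_\infty P_\infty\Lambda_\infty\Sigma_\infty).
\]
For a general pair with $C\ne0$, we compute $\varsigma^2$ from the observable part. It is positive.

\begin{cor}\label{cor:well}
Let $Y$ be generated by \eqref{eq:model}, with arbitrary $A$ and $C$, and set $\widehat U_t=\EE(U^N_t\,|\,\Fa_t)$. For $n\ge1$, $N\ge N(n)$ and all $t>0$,
\[
\EE\big(|\widehat U_t-U_t|^n\big)^{1/n}\le\sC(n)\frac tN,\qquad \EE\big(|U^N_t-\widehat U_t|^n\big)^{1/n}\le\sC(n)\sqrt{\frac tN}.
\]
If $P_0>0$ and $C\neq0$, then as $t$ and $N$ tend to infinity at arbitrary relative speeds,
\[
\frac Nt\,(\widehat U_t-U_t)\longrightarrow-\frac{\varsigma^2}2\quad\text{in every }\LL_n,\qquad
\sqrt{\frac Nt}\,(U^N_t-\widehat U_t)\longrightarrow\Na(0,\varsigma^2)\quad\text{in law, with all moments.}
\]
\end{cor}

\begin{proof}
We work with the observable part. The innovation is now a Brownian motion, so $\lambda$ is a centred Gaussian process with $\EE(\lambda_s\lambda_r')=\Ea_{s,r}'\Lambda_r$ for $s\le r$. By \eqref{eq:Lam}, $\Ba_t(Y)$ and $\Va_t(Y)$ have $\LL_n$-norms at most $\sC(n)t$. The two bounds follow from Theorem \ref{theo:main}(i) and (ii).

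Wick's formula gives
\[
\EE v_t(Y)=-2\,\EE b_t(Y)=\int_{-1}^t\Big[\tr(\Lambda_s\Sigma_s)\big(1+\tr(\Lambda_sP_s)\big)+\tr(\Lambda_sP_s\Lambda_s\Sigma_s)\Big]ds.
\]
The integrand is bounded and tends to $\varsigma^2$ as $s\wedge(t-s)\to\infty$. The covariance of $\lambda$ decays exponentially, so Wick's formula also shows that $v_t(Y)$ and $b_t(Y)$ have variances $\mathcal O(t)$. Hence $v_t/t\to\varsigma^2$ and $b_t/t\to-\varsigma^2/2$ in $\LL_2$, and by the moment bounds in every $\LL_n$. Parts (i) and (iii) of the theorem give the two limits.
\end{proof}

The first half of the corollary implies \eqref{eq:old} for every model \eqref{eq:model}. The $\LL_n$-norm of $U_t^N-U_t$ is at least that of $\widehat U_t-U_t$, and at least half that of $U^N_t-\widehat U_t$. So the second half shows that neither $\sqrt{t/N}$ nor $t/N$ can be improved.

\section{Application to Parameter Estimation}\label{sec:par}

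\subsection{Approach}

Let $\Theta\subset\RR^d$ be compact and convex with non-empty interior. Throughout this section we assume:
\begin{itemize}
\item[(A)] $A$, $C$, $R^{1/2}$, $P_0^{1/2}$ and $\hX_0$ are smooth functions of $\theta$ near $\Theta$. For every $\theta\in\Theta$, $R_\theta>0$ and $(A_\theta,C_\theta)$ is detectable. The data are generated by \eqref{eq:model} at an interior point $\theta_*$, and $A_{\theta_*}$ is Hurwitz.
\end{itemize}
The observation covariance is not a parameter, since it is determined by the bracket of $Y$. We use the same $(\sW,\sW^0)$ for all $\theta$, and compare measurable maximizers $\widehat\theta_t$ of $U_{t,\theta}$ and $\widehat\theta{}^N_t$ of $U^N_{t,\theta}$ over $\Theta$. This is the offline counterpart of the recursive scheme of \cite[Section 4]{CDJR}, which we do not analyze.

For $\theta\ne\theta_*$ the data do not come from the model being evaluated. So \eqref{eq:old} does not apply, but Theorem \ref{theo:main} does. Below, $\prec$ refers to the joint law and is uniform in $\theta$, and $\pd$ is a partial derivative in $\theta$. Constants and the threshold for $N$ may depend on its order. We include $Y$ in the initial $\sigma$-field, so that $\lambda$ is adapted and Lemma \ref{lem:stab} applies unchanged.

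\begin{lem}\label{lem:unif}
Assume (A). For $N$ large, $D_{t,\theta}=U^N_{t,\theta}-U_{t,\theta}$ has a version that is smooth in $\theta$. For every $\mathbf j$ and $t\ge1$,
\[
\sup_{\theta\in\Theta}|\pd D_{t,\theta}|\prec\sqrt{t/N}+t/N .
\]
\end{lem}

\begin{proof}
A choice of $(K_0,H,c_0)$ in Lemma \ref{lem:stab} works for all nearby parameters. By compactness, the constants of that lemma are uniform on $\Theta$. Each bound below is proved by induction on $|\mathbf j|$.

For $|\mathbf j|\ge1$, $\pd P$ solves $\dot Z=BZ+ZB'$ up to terms of lower order, and so is bounded. By Duhamel's formula $\pd\Ea_{s,r}$ decays exponentially, and $\pd\Lambda$ is bounded. The oscillations of $Y$ on unit intervals are $\prec1$, because $A_{\theta_*}$ is Hurwitz. Integrating by parts on these intervals in $\hX_s=\Ea_{0,s}\hX_0+\int_0^s\Ea_{r,s}P_rC'dY_r$ and in \eqref{eq:adj}, we obtain $\pd\hX_s\prec1$ and $\pd\lambda_s\prec1$.

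For $|\mathbf j|\ge1$, the formal derivative $\pd\zeta$ solves the second equation of \eqref{eq:lin}. The forcing is $Z_1ds+\epsilon Z_2\,d\sW$, where $Z_1$ and $Z_2$ are sums of matrix products of lower derivatives. Lemma \ref{lem:stab} gives $\pd\zeta_s\prec1$, so $\pd M$ and $\pd\oM$ have intensity $\prec\epsilon$.

Next differentiate the second form of \eqref{eq:Delta}. Apart from $B\,\pd\Delta+\pd\Delta\,B'$, every drift term contains a derivative of $\Delta$ of lower order, which is $\prec\epsilon$, and its other factors are $\prec1$. Hence $\pd\Delta_s\prec\epsilon$. Differentiating the first form of \eqref{eq:u} and using Lemma \ref{lem:stab} gives $\pd u_s\prec\epsilon$ in the same way.

Therefore $\pd L\prec\epsilon\sqrt t$ and $\pd Q\prec\epsilon^2t$. Lemma \ref{lem:smooth}, applied to $(\zeta,u)$ and the running integrals that define $L$ and $Q$, gives the smooth version. Sobolev's inequality, with one more derivative and $n>d$, gives the supremum.
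\end{proof}

\begin{lem}\label{lem:lln}
Assume (A). There are smooth deterministic functions $K$ and $\mathfrak b$ such that, in probability in $C^2(\Theta)$,
\begin{align*}
\mathcal L_t(\theta):=t^{-1}(U_{t,\theta}-U_{t,\theta_*})&\longrightarrow-K(\theta)&&\text{as }t\to\infty,\\
(N/t)\,D_{t,\theta}&\longrightarrow\mathfrak b(\theta)&&\text{as }N\to\infty\text{ and }t/N\to\infty.
\end{align*}
For each $\theta$, $\mathfrak b(\theta)$ is the limit in probability of $b_{t,\theta}(Y)/t$.
\end{lem}

\begin{proof}
Let $I^*$ be the innovation at $\theta_*$, which is a Brownian motion, and put $f^\theta_s=C_\theta\hX^\theta_s-C_{\theta_*}\hX^{\theta_*}_s$. Then
\begin{equation}\label{eq:contrast}
t\,\mathcal L_t(\theta)=\int_0^t\langle f^\theta_s,dI^*_s\rangle-\frac12\int_0^t|f^\theta_s|^2ds .
\end{equation}
Fix $\theta$. In the integrals that define $(\hX^\theta,\hX^{\theta_*},\lambda^\theta)$, use the stationary two-sided signal, the limiting covariances and infinite ranges of integration. The resulting process is a moving average of a two-sided Brownian motion, so it is stationary and ergodic. By dominated convergence, its $\LL_n$-distance to the original process tends to zero as $s\wedge(t-s)\to\infty$. Hence $\mathcal L_t(\theta)$ and $b_{t,\theta}(Y)/t$ converge in probability to constants. Since $\Ba_t(Y),\Va_t(Y)\prec t$ for $t\ge1$, Theorem \ref{theo:main}(i) and (ii) show that $(N/t)D_{t,\theta}$ has the same limit as $b_{t,\theta}(Y)/t$.

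For every $j$, both families are bounded in probability in $C^j(\Theta)$. For the first this follows from \eqref{eq:contrast}, BDG and Sobolev's inequality, and for the second from Lemma \ref{lem:unif}. By the Arzel\`a-Ascoli theorem they are tight in every $C^j(\Theta)$. The pointwise limits are therefore smooth, and the convergence holds in $C^2(\Theta)$.
\end{proof}

\subsection{The Limit Law of the Maximizer}

\begin{theorem}\label{theo:mle}
Assume (A), that $K(\theta)>0$ for $\theta\ne\theta_*$, and that the Fisher information $\Ia=\nabla^2K(\theta_*)$ is invertible. As $t$ and $N$ tend to infinity at arbitrary relative speeds,
\[
\widehat\theta{}^N_t-\widehat\theta_t=\frac1N\,\Ia^{-1}\nabla\mathfrak b(\theta_*)+o_{\mathbb P}\Big(\frac1N+\frac1{\sqrt t}\Big).
\]
If in addition $\sqrt t/N\to c\in[0,\infty)$, then $\sqrt t\,(\widehat\theta{}^N_t-\theta_*)$ converges in law to $\Na\big(c\,\Ia^{-1}\nabla\mathfrak b(\theta_*),\,\Ia^{-1}\big)$.
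\end{theorem}

\begin{proof}
By Lemma \ref{lem:unif}, $D_{t,\cdot}/t\to0$ in probability in $C^2(\Theta)$. With Lemma \ref{lem:lln}, this shows that both maximizers converge to $\theta_*$ in probability, and so are interior with probability tending to one. The first order conditions and Taylor's formula give
\[
(\Ia+o_{\mathbb P}(1))(\widehat\theta_t-\theta_*)=\nabla\mathcal L_t(\theta_*),\qquad
(\Ia+o_{\mathbb P}(1))(\widehat\theta{}^N_t-\widehat\theta_t)=t^{-1}\nabla_\theta D_{t,\theta}\big|_{\theta=\widehat\theta{}^N_t}.
\]
Passing to subsequences, we may assume that $t/N$ either tends to infinity or is bounded. In the first case, Lemma \ref{lem:lln} shows that the last expression is $N^{-1}(\nabla\mathfrak b(\theta_*)+o_{\mathbb P}(1))$. In the second, it is $o_{\mathbb P}(t^{-1/2})$ by Lemma \ref{lem:unif}, and $1/N=o(t^{-1/2})$. This proves the expansion.

Since $f^{\theta_*}=0$, \eqref{eq:contrast} shows that $t\nabla\mathcal L_t(\theta_*)=\int_0^t(\nabla f_s^{\theta_*})'dI^*_s$ is a continuous martingale. Differentiating \eqref{eq:contrast} twice shows that its bracket, divided by $t$, is $-\nabla^2\mathcal L_t(\theta_*)+\mathcal O_{\mathbb P}(t^{-1/2})$, which tends to $\Ia$. By the martingale central limit theorem, $\sqrt t\,(\widehat\theta_t-\theta_*)$ converges in law to $\Na(0,\Ia^{-1})$. The last claim follows.
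\end{proof}

Thus $N/\sqrt t\to\infty$ suffices to match the exact maximum likelihood estimator. By Corollary \ref{cor:well}, an accurate value of the log-normalization constant itself requires $N/t\to\infty$.

\subsection{A Scalar Example}

We check that the shift in Theorem \ref{theo:mle} can be non-zero. Take $r_1=r_2=1$, $A=-1$, $C=P_0=1$, $\hX_0=0$ and $R=\theta$, in a compact interval of $(0,\infty)$. Put $\nu=\sqrt{1+\theta}$ and $\nu_*=\sqrt{1+\theta_*}$. Then $P_\infty=\nu-1$, $B_\infty=-\nu$ and $\Lambda_\infty=1/(2\nu)$. Also $\Sigma_\infty=2\nu(\nu-1)$ for the vanilla filter and $\Sigma_\infty=\nu^2-1$ for the deterministic one.

In the stationary regime, $dI$ is obtained from the white noise $dI^*$ through the transfer function $(i\omega+\nu_*)/(i\omega+\nu)$. Therefore
\[
K(\theta)=\frac{(\nu-\nu_*)^2}{4\nu},\qquad \EE(\lambda_s^2)=\frac1{2\pi}\int_\RR\frac{\omega^2+\nu_*^2}{(\omega^2+\nu^2)^2}\,d\omega=\frac{\nu^2+\nu_*^2}{4\nu^3}.
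\]
The hypotheses of Theorem \ref{theo:mle} hold, and the definition of $b_t$ gives
\[
\mathfrak b(\theta)=-\frac{\Sigma_\infty}{4\nu}\Big(1+\frac{(\nu-1)\nu_*^2}{\nu^3}\Big).
\]
The derivative of $\log(\Sigma_\infty/\nu)$ with respect to $\log\nu$ is $\nu/(\nu-1)$ or $(\nu^2+1)/(\nu^2-1)$, and so exceeds $1$. For the factor in parentheses, the corresponding derivative at $\nu_*$ is $(3-2\nu_*)/(2\nu_*-1)>-1$. Hence $\mathfrak b'(\theta_*)<0$ for both filters and every $\theta_*$. When $\sqrt t/N\to c\in(0,\infty)$, the limit law in Theorem \ref{theo:mle} has a negative mean, so the ensemble estimator underestimates the signal noise on the scale of the statistical error.

\end{document}
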